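\documentclass[final,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\toP}{\xrightarrow{\mathcal P}}
\biboptions{comma,round}

\begin{document}
\begin{frontmatter}

\title{On the Power of a Divergence based Test under Contamination:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robustness of the level and power of the $S$-divergence test rests on a
theorem of \cite{GBP}. It gives the limiting distribution of the statistic, and
a series for the power, when a local alternative is mixed with a point mass of
weight $\epsilon/\sqrt n$. The original proof expands the divergence through an
auxiliary sequence of parameter values, takes for granted a central limit
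theorem under contamination, and quotes the series. We give a short and
complete proof under the same assumptions. The limit law comes from one
identity for a characteristic function, in which the alternative and the
contamination appear as separate terms. The series comes from one Gaussian
integral.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A test of hypothesis is useful in practice only if a few stray observations
cannot greatly alter its level or its power. The customary way to measure this
stability is to contaminate a local alternative by an amount of order
$n^{-1/2}$ and to compute the limiting probability of rejection
\citep{Hampel,HR}. Let $X_1,\ldots,X_n$ be a random sample, modelled by
densities $f_\theta$ with distributions $F_\theta$,
$\theta\in\Theta\subset\mathbb R^p$, and consider testing
\[
H_0:\theta=\theta_0\qquad\mbox{against}\qquad H_1:\theta\neq\theta_0 .
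\]
For fixed $\Delta\in\mathbb R^p$ and $\epsilon\ge0$, and for large $n$, the
contaminated alternatives are
\begin{equation}\label{EQ:cont}
F^P_{n,\epsilon,y}=\Big(1-\frac{\epsilon}{\sqrt n}\Big)F_{\theta_n}
+\frac{\epsilon}{\sqrt n}\wedge_y,
\qquad \theta_n=\theta_0+\frac{\Delta}{\sqrt n},
\end{equation}
where $\wedge_y$ is the unit mass at $y$.

\cite{BMMP} constructed tests of $H_0$ from the density power divergence of
\cite{BHHJ}, and \cite{GBP} extended them to the $S$-divergences. The main
result of the latter paper, its Theorem 3.1, gives the asymptotic distribution
and power of these tests under (\ref{EQ:cont}). Its proof has three
ingredients. First, the divergence and its gradient undergo three Taylor
expansions involving $\theta_n^*$, the value of the estimating functional at
$F^P_{n,\epsilon,y}$. Second, the estimator centred at $\theta_n^*$ is stated
to be asymptotically normal. Third, a chi-square series is taken from
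\cite{KJB}. \cite{GB} follow the same scheme for non-homogeneous data, and
\cite{GMMP} give the corresponding result for Wald-type tests.

The second ingredient needs an argument, since the distribution of the data
changes with $n$. Le Cam's third lemma does not supply it directly: in a
continuous model with $\epsilon>0$ the sample contains $y$ with probability
tending to one, so that contiguity fails. The usual theory of shrinking
contamination neighbourhoods \citep{HR,Rieder} works with bounded influence
functions, which are not assumed here. \citet[Section 4.1]{TB} prove limit
theorems under (\ref{EQ:cont}) for dual divergence estimators. They also centre
at the contaminated functional, and they impose second moment conditions under
every $F_{\theta_n}$.

In this paper we prove the theorem without introducing $\theta_n^*$. The
characteristic function of one observation is linear in its distribution, so it
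splits along (\ref{EQ:cont}), and each piece has a limit by dominated
convergence. This one computation gives the central limit theorem, the law of
large numbers and the shift in the mean, using moments at $\theta_0$ only. The
divergence is then expanded once, and the series is obtained by interchanging
two integrals with a positive integrand. We need no expansion of a functional
along (\ref{EQ:cont}), no contiguity theory, no Lindeberg condition, and no
earlier distributional result on the estimator or on quadratic forms. Our
assumptions are the ``Lehmann conditions'' and the ``Basu et al.\ conditions''
of \cite{GBP}, which are listed in \ref{App:conditions}.

Section \ref{SEC:test} defines the test. Section \ref{SEC:power} contains the
theorem, its proof and the resulting influence functions. The normal model is
treated in Section \ref{SEC:normal}, and Section \ref{SEC:conclusion} closes
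with the origins of the devices used.

\section{The Test Statistic based on the $S$-Divergence}\label{SEC:test}

Write $u_\theta=\nabla\log f_\theta$, where $\nabla$ differentiates in
$\theta$, and $\overline g=n^{-1}\sum_{k=1}^n g(X_k)$. An omitted subscript
$\theta$ stands for $\theta_0$. For a function $g$ of one observation, $Eg$
always means $\int gf_{\theta_0}$.

For $\beta>0$ put
$m_\theta(x)=\int f_\theta^{1+\beta}-(1+1/\beta)f_\theta^\beta(x)$, and for
$\beta=0$ put $m_\theta=-\log f_\theta$. Minimizing $\overline{m_\theta}$ leads
to the estimating equation $\overline{\psi_\theta}=0$, where
\[
\psi_\theta=-\frac{\nabla m_\theta}{1+\beta}
=u_\theta f_\theta^\beta-\int u_\theta f_\theta^{1+\beta}.
\]
As usual under local conditions of this kind \citep{Lehmann,BSP}, the minimum
density power divergence estimator (MDPDE) $\hat\theta_\beta$ is a consistent
root: it solves the equation with probability tending to one, and
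$\hat\theta_\beta\toP\theta_0$. We show below that such roots exist under
(\ref{EQ:cont}), and the results hold for each of them.

Let $J=\int uu^Tf^{1+\beta}$, $V=E[\psi\psi^T]$ and $\Sigma=J^{-1}VJ^{-1}$.
Then
\begin{equation}\label{EQ:moments}
E\psi=0,\qquad E[\psi u^T]=J,\qquad E[\nabla\psi]=-J .
\end{equation}
The first identity is immediate and the second uses $Eu=0$. The third holds
because (D3) gives $\nabla\psi=\nabla(uf^\beta)-E[\nabla(uf^\beta)]-J$. Since
$J$ is invertible, the second identity shows that $d^T\psi=0$ almost surely
only when $d=0$. Hence $V$ and $\Sigma$ are positive definite. The influence
function of the MDPDE at $F_{\theta_0}$ is $IF(y)=J^{-1}\psi(y)$ \citep{BHHJ}.

For $\gamma\in[0,1]$ and $\lambda\in\mathbb R$, let $A=1+\lambda(1-\gamma)$ and
$B=\gamma-\lambda(1-\gamma)$. The $S$-divergence is
\[
S_{(\gamma,\lambda)}(g,f)=\int\Big\{\frac1A f^{1+\gamma}
-\frac{1+\gamma}{AB}f^Bg^A+\frac1B g^{1+\gamma}\Big\},
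\]
with the integrand extended by continuity to $A=0$ and $B=0$. The integrand
vanishes at $g=f$, and its derivative in $g$, namely
$(1+\gamma)g^{A-1}(g^B-f^B)/B$, has the sign of $g-f$. So
$S(\theta)=S_{(\gamma,\lambda)}(f_\theta,f_{\theta_0})$ attains its minimum
value $0$ at $\theta_0$. The test statistic is
\[
\xi_n=2nS(\hat\theta_\beta),
\]
and $H_0$ is rejected when $\xi_n>t_\alpha$, the upper $\alpha$ quantile of the
limiting null distribution. Following \cite{GBP}, we write
\[
A_\gamma=\nabla^2S(\theta_0)=(1+\gamma)\int uu^Tf^{1+\gamma}.
\]
Their theorem is stated in terms of $\Sigma$ and $A_\gamma$, and so presupposes
that $V$ is finite and that $S$ is twice differentiable at $\theta_0$ with this
Hessian. We do the same; see Remark \ref{REM:weibull}.

\section{Level and Power under Contamination}\label{SEC:power}

Throughout this section the Lehmann and Basu et al.\ conditions hold, and
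$X_1,\ldots,X_n$ are independent with distribution $F^P_{n,\epsilon,y}$.

\subsection{Asymptotic Distribution of Sample Averages}

The following lemma is a central limit theorem when $b=0$ and a law of large
numbers when $a=0$.

\begin{lemma}\label{LEM:average}
Let $a$ and $b$ be real functions, finite at $y$, with $Ea=0$, $Ea^2<\infty$
and $E|b|<\infty$. Then
\[
\sqrt n\,\overline a+\overline b\ \toD\
N\big(E[au^T]\Delta+\epsilon a(y)+Eb,\ Ea^2\big).
\]
\end{lemma}

\begin{proof}
Put $h=\Delta^Tu$, and define $w_n$ on the common support by
\[
f_{\theta_n}/f=1+h/\sqrt n+w_n/n .
\]
By Taylor's theorem, $w_n\to w=\frac12\Delta^T(uu^T+\nabla u)\Delta$ almost
everywhere. By (B) and $\int f_{\theta_n}=1$ we have $Ew_n=Ew=0$. The
inequality $x-1\ge\log x$ and (D) give a fixed integrable lower bound,
\[
w_n\ \ge\ n\log(f_{\theta_n}/f)-\sqrt n\,h
\ \ge\ \tfrac12\Delta^T(\nabla u)\Delta-\|\Delta\|_1^3M .
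\]
Hence $E|w_n-w|=2E(w-w_n)^+\to0$ by dominated convergence.

Now let $e_n=\exp\{i(a/\sqrt n+b/n)\}-1$. From (\ref{EQ:cont}) and $Ea=0$,
\begin{multline}\label{EQ:key}
n\int e_n\,dF^P_{n,\epsilon,y}=\epsilon\sqrt n\,e_n(y)\\
+\Big(1-\frac{\epsilon}{\sqrt n}\Big)
\Big\{E[ne_n-i\sqrt n\,a]+E[h\sqrt n\,e_n]+E[w_ne_n]\Big\}.
\end{multline}
Since $e_n$ differs from $e^{ia/\sqrt n}-1$ by at most
$\min(2,|b|/n)\le\sqrt{2|b|/n}$, we have the pointwise limits and bounds
\begin{align*}
ne_n-i\sqrt n\,a&\to ib-a^2/2, & |ne_n-i\sqrt n\,a|&\le |b|+a^2/2,\\
\sqrt n\,e_n&\to ia, & |\sqrt n\,e_n|&\le |a|+\sqrt{2|b|},\\
e_n&\to0, & |e_n|&\le2 .
\end{align*}
As $Eh^2<\infty$ and $E|w_n-w|\to0$, dominated convergence shows that the three
expectations in (\ref{EQ:key}) tend to $iEb-Ea^2/2$, $iE[ah]$ and $0$.
Therefore the characteristic function of $\sqrt n\,\overline a+\overline b$ at
the point $1$ satisfies
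\[
\Big(1+\int e_n\,dF^P_{n,\epsilon,y}\Big)^n\to
\exp\Big\{i\big(E[ah]+\epsilon a(y)+Eb\big)-\tfrac12Ea^2\Big\}.
\]
Apply this to $(ta,tb)$ for every real $t$, and use L\'evy's continuity
theorem.
\end{proof}

\subsection{Asymptotic Distribution and Power of the Test}

Let $\zeta_1,\ldots,\zeta_r$ be the nonzero eigenvalues of $A_\gamma\Sigma$ and
let $\zeta_{(1)}$ be the least of them. By (C) the matrix $A_\gamma$ is
positive definite, so that in fact $r=p$ and all $\zeta_j>0$. As in the proof
of \cite{GBP}, the eigenvector matrix $P_{\beta,\gamma}$ is an orthogonal
matrix with
\begin{equation}\label{EQ:spectral}
\Sigma^{1/2}A_\gamma\Sigma^{1/2}
=P_{\beta,\gamma}^T\,\mathrm{diag}(\zeta_1,\ldots,\zeta_r)\,P_{\beta,\gamma}.
\end{equation}

\begin{theorem}[\citealp{GBP}, Theorem 3.1]\label{THM:main}
For any $\Delta\in\mathbb R^p$ and $\epsilon\ge0$, put
$\widetilde\Delta=\Delta+\epsilon IF(y)$ and
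$\mu=P_{\beta,\gamma}\Sigma^{-1/2}\widetilde\Delta$. Let $Z_1,\ldots,Z_r$ be
independent standard normal variables.
\begin{itemize}
\item[(i)] Under $F^P_{n,\epsilon,y}$ we have $\xi_n\toD W^TA_\gamma W$, where
$W\sim N_p(\widetilde\Delta,\Sigma)$. The limit is distributed as
$\sum_{j=1}^r\zeta_j(Z_j+\mu_j)^2$, a weighted sum of independent chi-squares
with one degree of freedom and non-centralities $\mu_j^2$.
\item[(ii)] The asymptotic power is
\begin{equation}\label{EQ:power}
Power(\Delta,\epsilon)=\lim_{n\to\infty}P(\xi_n>t_\alpha)
=\sum_{v=0}^\infty C_v(\widetilde\Delta)\,
P\Big(\chi^2_{r+2v}>\frac{t_\alpha}{\zeta_{(1)}}\Big),
\end{equation}
where, with $\rho_j=\zeta_{(1)}/\zeta_j\in(0,1]$,
\begin{gather*}
C_v(\widetilde\Delta)=\frac{c}{v!}\,E(\hat Q^v),\qquad
c=e^{-\mu^T\mu/2}\prod_{j=1}^r\sqrt{\rho_j},\\
\hat Q=\frac12\sum_{j=1}^r
\Big(\sqrt{1-\rho_j}\,Z_j+\sqrt{\rho_j}\,\mu_j\Big)^2 .
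\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
For part (i), apply Lemma \ref{LEM:average} with $a=d^T\psi$ for each
$d\in\mathbb R^p$, and then with $b$ equal to $M$ or to an entry of
$\nabla\psi$. By (\ref{EQ:moments}) and
$J\Delta+\epsilon\psi(y)=J\widetilde\Delta$, we get
\[
\sqrt n\,\overline\psi\toD N_p(J\widetilde\Delta,V),\qquad
\overline{\nabla\psi}\toP-J,\qquad \overline M=O_P(1).
\]
Taylor's theorem and (D5) now give, uniformly in $\theta\in\omega$,
\begin{equation}\label{EQ:taylor}
\overline{\psi_\theta}=\overline\psi
-\big\{J+o_P(1)+O_P(1)\|\theta-\theta_0\|\big\}(\theta-\theta_0).
\end{equation}
On the sphere $\|\theta-\theta_0\|=n^{-1/4}$ this yields
\[
(\theta-\theta_0)^T\overline{\psi_\theta}
=-(\theta-\theta_0)^TJ(\theta-\theta_0)+o_P(n^{-1/2}).
\]
So, with probability tending to one, $\overline{m_\theta}$ has a positive
outward derivative all over the sphere, and its minimum on the enclosed ball is
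a root. Thus consistent roots exist. For any of them, (\ref{EQ:taylor}) reads
$\{J+o_P(1)\}W_n=\sqrt n\,\overline\psi$ with
$W_n=\sqrt n(\hat\theta_\beta-\theta_0)$, whence $W_n\toD W$. Since $S$ and
$\nabla S$ vanish at $\theta_0$,
\[
\xi_n=W_n^TA_\gamma W_n+o_P(1)\ \toD\ W^TA_\gamma W .
\]
The second form of the limit follows from (\ref{EQ:spectral}) and
$P_{\beta,\gamma}\Sigma^{-1/2}W\sim N_p(\mu,I_p)$.

For part (ii), write the limit as $\zeta_{(1)}\|Y\|^2$ with
$Y_j=(Z_j+\mu_j)/\sqrt{\rho_j}$, and write $\hat Q=\|U\|^2/2$ with
$U_j=\sqrt{1-\rho_j}\,Z_j+\sqrt{\rho_j}\,\mu_j$. If $\phi$ is the standard
normal density on $\mathbb R^r$, the density of $Y$ is
\begin{align*}
\prod_{j=1}^r\sqrt{\frac{\rho_j}{2\pi}}\,e^{-(\sqrt{\rho_j}x_j-\mu_j)^2/2}
&=c\,\phi(x)\prod_{j=1}^r e^{(1-\rho_j)x_j^2/2+\sqrt{\rho_j}\mu_jx_j}\\
&=c\,\phi(x)\,Ee^{x^TU}.
\end{align*}
Let $s\ge0$ and $z=(1+2s)^{-1}$. Multiply by $e^{-s\|x\|^2}$ and integrate in
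$x$ first. Everything is nonnegative, so Tonelli's theorem gives
\begin{align*}
Ee^{-s\|Y\|^2}
&=c\,E\int(2\pi)^{-r/2}e^{x^TU-\|x\|^2/(2z)}\,dx\\
&=c\,z^{r/2}Ee^{z\hat Q}
=\sum_{v=0}^\infty C_v(\widetilde\Delta)\,z^{(r+2v)/2}.
\end{align*}
Taking $s=0$ shows that the $C_v$ sum to one, and $z^{k/2}$ is the Laplace
transform of $\chi^2_k$. By uniqueness of Laplace transforms, the law of
$\|Y\|^2$ is the mixture of the $\chi^2_{r+2v}$ laws with weights $C_v$. It has
no atoms, so (\ref{EQ:power}) follows from part (i).
\end{proof}

The choice $\Delta=0$ gives the level under contamination, $\epsilon=0$ gives
the power at local alternatives, and both together give the null distribution.
We also recover the influence functions of \citet[Theorem 3.5]{GBP}.

\begin{corollary}
The power influence function is
\[
\frac{\partial}{\partial\epsilon}Power(\Delta,\epsilon)\Big|_{\epsilon=0}
=IF(y)^T\sum_{v=0}^\infty\frac{\partial C_v(t)}{\partial t}\Big|_{t=\Delta}
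P\Big(\chi^2_{r+2v}>\frac{t_\alpha}{\zeta_{(1)}}\Big).
\]
Its value at $\Delta=0$, the level influence function, is zero.
\end{corollary}

\begin{proof}
Each $E(\hat Q^v)$ is a polynomial in $\mu$ with nonnegative coefficients,
because the moments of $Z_j$ are nonnegative. Apart from the factor
$e^{-\mu^T\mu/2}$, the series (\ref{EQ:power}) is therefore a regrouping of an
everywhere convergent power series with nonnegative coefficients, and may be
differentiated term by term. Replacing every $Z_j$ by $-Z_j$ shows that $C_v$
is even, so its gradient vanishes at $0$.
\end{proof}

\begin{remark}\label{REM:weibull}
The existence of $\nabla^2S(\theta_0)$ has to be read as part of the original
statement, since the conditions of \ref{App:conditions} do not involve
$(\gamma,\lambda)$. For example, the Weibull densities
$f_\theta(x)=\theta x^{\theta-1}e^{-x^\theta}$ satisfy those conditions with
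$\beta=0$ and $\theta_0=1$. But
$S_{(0,1)}(f_\theta,f_1)=\frac12(\int f_\theta^2/f_1-1)$ is infinite for every
$\theta<1$. Under $H_0$ the statistic is then infinite with probability tending
to $1/2$.
\end{remark}

\section{An Illustration: The Normal Mean}\label{SEC:normal}

Let $f_\theta$ be the $N(\theta,\sigma^2)$ density with $\sigma$ known. Then
\[
IF(y)=(1+\beta)^{3/2}(y-\theta_0)\,e^{-\beta(y-\theta_0)^2/(2\sigma^2)},
\qquad \Sigma=\frac{(1+\beta)^3}{(1+2\beta)^{3/2}}\,\sigma^2 .
\]
Here $r=1$ and $\rho_1=1$, so $\hat Q=\widetilde\Delta^2/(2\Sigma)$ is constant
and the $C_v$ are the Poisson probabilities with this mean. For $\beta>0$ the
shift $\epsilon IF(y)$ is bounded in $y$. For $\beta=0$ it is unbounded, and it
can be checked directly: the estimator is the sample mean, and the expectation
of $W_n$ is exactly $(1-\epsilon/\sqrt n)\Delta+\epsilon(y-\theta_0)$, which
tends to $\widetilde\Delta$.

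\section{Concluding Remarks}\label{SEC:conclusion}

Theorem \ref{THM:main} is due to \cite{GBP}, and our contribution is only its
proof. The main simplification is the identity (\ref{EQ:key}). It exhibits
$\epsilon IF(y)$ as the contribution of the atom to a characteristic function,
and so makes the centring at $\theta_n^*$ unnecessary.

The separate devices are classical. For $\epsilon=0$, the conclusion of Lemma
\ref{LEM:average} is the one usually drawn from Le Cam's third lemma
\citep[Chapters 6 and 7]{vdV}. The convergence of $w_n$ in mean is the argument
of \cite{Scheffe}. The treatment of the estimating equation is Cram\'er's, as
presented by \cite{Lehmann}, and the quadratic expansion at $\theta_0$ is the
one used under the null by \cite{BMMP}. The chi-square mixture goes back to
\cite{RP} in the central case and to \cite{Ruben62} in general. \cite{Ruben63}
rederived it by conditioning and simplified its coefficients, and \cite{KJB}
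obtained it by inverting Laplace transforms. We also use the transform, but
first write $e^{(1-\rho_j)x_j^2/2}$ as a Gaussian expectation, which is the
familiar Hubbard--Stratonovich device. The coefficients then appear in their
final form, with no need for convergence estimates or for any property of the
non-central chi-square distribution.

\appendix
\section{The Regularity Conditions}\label{App:conditions}

These are the conditions assumed by \cite{GBP}. Without loss of generality, the
neighbourhood $\omega\subset\Theta$ is an open ball centred at $\theta_0$, and
one real valued function $M\ge0$ with $EM<\infty$ serves for all the bounds.

\medskip\noindent
\textbf{Lehmann conditions} \citep[p.~429]{Lehmann}.
\begin{itemize}
\item[(A)] For almost every $x$, the map $\theta\mapsto f_\theta(x)$ has three
derivatives on $\omega$.
\item[(B)] $\int u_\theta f_\theta=0$ and
$\int u_\theta u_\theta^Tf_\theta=-\int(\nabla u_\theta)f_\theta$.
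\item[(C)] The matrix in (B) is finite and positive definite on $\omega$.
\item[(D)] On $\omega$, all third partial derivatives of $\log f_\theta(x)$ are
at most $M(x)$ in absolute value.
\end{itemize}

\noindent
\textbf{Basu et al.\ conditions} \citep[p.~304]{BSP}.
\begin{itemize}
\item[(D1)] All the $f_\theta$ are positive on the same set.
\item[(D2)] The third derivatives in (A) are continuous in $\theta$.
\item[(D3)] $\int f_\theta^{1+\beta}$ may be differentiated three times under
the integral sign.
\item[(D4)] $J$ is positive definite.
\item[(D5)] On $\omega$, all third partial derivatives of $m_\theta(x)$ are at
most $M(x)$ in absolute value.
\end{itemize}
As in \cite{GBP}, condition (D5) is stated without an exceptional set, and so
applies at $x=y$. If it is assumed only almost everywhere, then $y$ must be a
point at which it holds.

\begin{thebibliography}{}

\bibitem[Basu et~al.(1998)]{BHHJ}
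Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998).
Robust and efficient estimation by minimising a density power divergence.
{\em Biometrika} 85, 549--559.

\bibitem[Basu et~al.(2013)]{BMMP}
Basu, A., Mandal, A., Mart\'in, N. and Pardo, L. (2013).
Testing statistical hypotheses based on the density power divergence.
{\em Annals of the Institute of Statistical Mathematics} 65, 319--348.

\bibitem[Basu et~al.(2011)]{BSP}
Basu, A., Shioya, H. and Park, C. (2011).
{\em Statistical Inference: The Minimum Distance Approach}.
Chapman \& Hall/CRC.

\bibitem[Ghosh and Basu(2018)]{GB}
Ghosh, A. and Basu, A. (2018).
Power and level robustness of a composite hypothesis testing under independent
non-homogeneous data. arXiv:1810.00552.

\bibitem[Ghosh et~al.(2014)]{GBP}
Ghosh, A., Basu, A. and Pardo, L. (2014).
On the robustness of a divergence based test of simple statistical hypotheses.
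arXiv:1404.5126.

\bibitem[Ghosh et~al.(2016)]{GMMP}
Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016).
Influence analysis of robust Wald-type tests.
{\em Journal of Multivariate Analysis} 147, 102--126. arXiv:1406.6519.

\bibitem[Hampel et~al.(1986)]{Hampel}
Hampel, F.~R., Ronchetti, E., Rousseeuw, P.~J. and Stahel, W. (1986).
{\em Robust Statistics: The Approach Based on Influence Functions}. Wiley.

\bibitem[Heritier and Ronchetti(1994)]{HR}
Heritier, S. and Ronchetti, E. (1994).
Robust bounded-influence tests in general parametric models.
{\em Journal of the American Statistical Association} 89, 897--904.

\bibitem[Kotz et~al.(1967)]{KJB}
Kotz, S., Johnson, N.~L. and Boyd, D.~W. (1967).
Series representations of distributions of quadratic forms in normal variables.
II. Non-central case. {\em Annals of Mathematical Statistics} 38, 838--848.

\bibitem[Lehmann(1983)]{Lehmann}
Lehmann, E.~L. (1983). {\em Theory of Point Estimation}. Wiley.

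\bibitem[Rieder(1994)]{Rieder}
Rieder, H. (1994). {\em Robust Asymptotic Statistics}. Springer.

\bibitem[Robbins and Pitman(1949)]{RP}
Robbins, H. and Pitman, E.~J.~G. (1949).
Application of the method of mixtures to quadratic forms in normal variates.
{\em Annals of Mathematical Statistics} 20, 552--560.

\bibitem[Ruben(1962)]{Ruben62}
Ruben, H. (1962).
Probability content of regions under spherical normal distributions, IV.
{\em Annals of Mathematical Statistics} 33, 542--570.

\bibitem[Ruben(1963)]{Ruben63}
Ruben, H. (1963).
A new result on the distribution of quadratic forms.
{\em Annals of Mathematical Statistics} 34, 1582--1584.

\bibitem[Scheff\'e(1947)]{Scheffe}
Scheff\'e, H. (1947).
A useful convergence theorem for probability distributions.
{\em Annals of Mathematical Statistics} 18, 434--438.

\bibitem[Toma and Broniatowski(2011)]{TB}
Toma, A. and Broniatowski, M. (2011).
Dual divergence estimators and tests: robustness results.
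{\em Journal of Multivariate Analysis} 102, 20--36. arXiv:0912.2710.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). {\em Asymptotic Statistics}.
Cambridge University Press.

\end{thebibliography}
\end{document}
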